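# Learning by Avoiding Errors: A Characterization of Hyperrobust BC

Claude

*Autonomous unpublished manuscript*

**Abstract** A class of recursive functions is hyperrobustly learnable if a single learner succeeds on all its images under primitive recursive operators. Ott and Stephan proved that hyperrobust Ex-learning is just learning by enumeration, found that hyperrobust BC-learning is stronger, and sought a characterization of it. The present work gives one. A class is hyperrobustly BC-learnable iff some predictor for the binary functions of finite support errs only finitely often on each binary image of the class. On the images of infinite support, this predictor need never make a prediction. Equivalently, the positions of the ones in these images are traced by uniformly co-r.e. finite sets. It follows that hyperrobust BC is closed under finite and even effective infinite unions. Reliability does not explain this, since some hyperrobustly BC-learnable class has no reliable BC-learner. For teams, a non-union phenomenon survives: if two classes are hyperrobustly learnable by $m$ and $n$ learners, then their union needs exactly $m+n-1$ learners in the worst case, for both Ex and BC.

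## 1 Introduction

The non-union theorem [1, 2] is the best-known effect of coding in inductive inference. The functions whose first value is one of their own programs are learnable, and so are the functions of finite support, but no learner handles both classes. Bārzdiņš conjectured that learning by enumeration is all that remains once such coding is ruled out. Fulk [5] refuted this for robust learning, where each image of the class under a general recursive operator must be learnable. Robust learning was studied further in [3, 6, 7]; see [8] for a survey.

Ott and Stephan [12] introduced a stronger requirement:

> $S$ is *hyperrobustly learnable* if the class $[S]$ of all images of its members under primitive recursive operators is learnable.

They confirmed Bārzdiņš' conjecture for hyperrobust Ex-learning and deduced closure under union. Behaviourally correct learning turned out to be harder to describe. They showed that every bounded, totally reliably BC-learnable class is hyperrobustly BC-learnable, which gives examples beyond enumeration. They also showed that this sufficient condition is not necessary. So their work leaves open which principle takes the place of enumeration for BC, and whether the non-union theorem survives.

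Both questions are answered here. Let $Z$ be the class of $\{0,1\}$-valued functions with finitely many ones. The main result, Theorem 3.2, says:

> $S$ is hyperrobustly BC-learnable iff some partial recursive predictor learns $Z$ and makes only finitely many wrong predictions on each $\{0,1\}$-valued function in $[S]$.

Such a predictor may be silent on all the difficult functions. Nevertheless, one fixed construction turns it into a learner for them. All that this construction needs to know about $S$ is a sequence of finite sets which restricts where the $n$-th one of an image can occur. This is a form of Bārzdiņš' thesis for BC: there is a single method, it runs through all programs, and it requires only timing information about the class.

An effective union theorem follows, like the one Minicozzi [10] proved for reliable Ex-learning. Section 4 shows that hyperrobust BC-learners nevertheless cannot always be made reliable. This strengthens the separation from *totally* reliable learning in [12, Theorem 3.6]. Section 5 determines the exact cost of a union for teams.

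The criteria are as follows. A learner is a total recursive function from strings to programs. It *BC-learns* $f$ if almost all of its outputs on the prefixes of $f$ are programs for $f$. It *Ex-learns* $f$ if, in addition, these outputs converge. A *team* learns a class if each member of the class is learned by some member of the team. Num consists of the subclasses of uniformly recursive sequences of total functions. Unexplained notions from recursion theory can be found in [11].

## 2 General Tools

Throughout, $S,S',S_0,S_1,\ldots$ are nonempty classes of total recursive functions. "Binary" means $\{0,1\}$-valued, and $f{\restriction}x$ is the string $f(0)\ldots f(x-1)$.

As in [12], an operator $\Theta$ is *primitive recursive* if
$$\Theta(f)(x)=g(x,f(0)\ldots f(h(x)))$$
for primitive recursive $g$ and $h$. The number $h(x)$ is the *use* at $x$. These operators are closed under composition. Let $\Theta_0,\Theta_1,\ldots$ be an effective list of those with binary values, with use functions $h_0,h_1,\ldots$, and put
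$$B(S)=\{\Theta_i(f): i\ge 0,\ f\in S\}.$$
This is the binary part of $[S]$. It contains $Z$ and is closed under every $\Theta_i$.

**Fact 2.1** *For both Ex and BC, a team of $m$ learners can learn $[S]$ iff a team of $m$ learners can learn $B(S)$.*

**Proof** For $f\in[S]$, the characteristic function of the graph of $f$ is in $B(S)$. Its values can be computed from those of $f$, and its programs can be translated effectively into programs for $f$. ∎

A *predictor* $M$ is a partial recursive function on strings. It *errs on $f$ at $y$* if $M(f{\restriction}y){\downarrow}\ne f(y)$. It *learns* $f$ if $M(f{\restriction}y){\downarrow}=f(y)$ for almost all $y$. Predictors and BC-learners can be translated effectively into each other without losing any learned function [14, 4], so they are used interchangeably.

A *family* is a sequence $\mathcal P=(P_0,P_1,\ldots)$ in which $P_i$ is the class of infinite branches of a binary tree $T_i$ and the trees are uniformly recursive. Equivalently, the $P_i$ are uniformly $\Pi^0_1$ classes. The trees can always be chosen uniformly primitive recursive. Finite intersections, and images and preimages under the $\Theta_i$, uniformly yield classes of the same kind. The family *covers* $f$ if $f$ lies in some $P_i$.

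**Definition 2.2** A class $P$ *isolates* $f$ if, for some $c$, no member of $P$ other than $f$ extends $f{\restriction}c$.

A closed class isolates every function outside it. If $P$ isolates $f$, then so does every subclass of $P$. For a predictor $M$, let $E(M,c)$ be the class of binary functions on which $M$ errs at no $y\ge c$. These classes form a family, which covers exactly the binary functions on which $M$ errs finitely often.

Parts (a) and (b) of the next lemma are the arguments behind [12, Theorem 3.4].

**Lemma 2.3** *Let $f$ be binary.*

(a) *Every family $\mathcal P$ has a predictor which errs only finitely often on each covered function, and which learns $f$ whenever the first member of $\mathcal P$ containing $f$ exists and isolates $f$.*

(b) *If $M$ learns $f$, then every $E(M,c)$ isolates $f$.*

(c) *If $P$ isolates $\Theta_i(f)$ and the fibre $\Theta_i^{-1}(\Theta_i(f))$ isolates $f$, then $\Theta_i^{-1}(P)$ isolates $f$.*

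**Proof** (a) On input $\sigma$, search for the least $i$ with $\sigma\in T_i$. Then search for a bit $b$ such that $\sigma(1-b)$ has only finitely many extensions in $T_i$, and output $b$. On all long prefixes of a covered $f$, the index $i$ is the least one with $f\in P_i$, so any output is correct. If $P_i$ isolates $f$, then by König's Lemma the second search succeeds on all long prefixes.

(b) If a function first differs from $f$ at a sufficiently large $y$, then $M$ errs on it at $y$.

(c) Let $v\in\Theta_i^{-1}(P)$ share a sufficiently long prefix with $f$. By continuity and the first hypothesis, $\Theta_i(v)=\Theta_i(f)$. By the second, $v=f$. ∎

The errors of a predictor can be recorded by an operator. Let $n_M(v,t)$ be the number of $y<t$ such that $M(v{\restriction}y)$ halts within $t$ steps with a value other than $v(y)$. Define
$$\mathrm{Err}_M(v)(t)=\begin{cases}1&\text{if }t>0\text{ and }n_M(v,t)>n_M(v,t-1);\\0&\text{otherwise.}\end{cases}$$
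The following properties are immediate.

**Fact 2.4** *The operator $\mathrm{Err}_M$ is primitive recursive, and its value at $t$ depends only on $v{\restriction}t$. The function $\mathrm{Err}_M(v)$ is in $Z$ iff $M$ errs finitely often on $v$. If $M$ errs on $v$ at $y$, then $\mathrm{Err}_M(v)(t)=1$ for some $t>y$.*

## 3 Avoiding Errors is Enough

The following notion is a variant of the traces of Terwijn and Zambella [16]. Here the sets are co-r.e., and there is no prescribed bound on their size.

**Definition 3.1** A *trace* is a sequence $F_1,F_2,\ldots$ of finite sets such that $\{(n,t):t\notin F_n\}$ is recursively enumerable. It *captures* a binary function $w\notin Z$ if, for almost all $n$, the position of the $n$-th one of $w$ belongs to $F_n$.

**Theorem 3.2** *The following statements are equivalent.*

(a) *$S$ is hyperrobustly BC-learnable.*

(b) *Some predictor learns $Z$ and errs only finitely often on each function in $B(S)$.*

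(c) *$B(S)$ is covered by a family all of whose members isolate every function in $Z$.*

(d) *Some trace captures every function in $B(S)\setminus Z$.*

**Proof** (a)⇒(b) holds because $Z\subseteq B(S)$. For (b)⇒(c), take the family of all $E(M,c)$ and apply Lemma 2.3(b). For (c)⇒(b), add the singletons $\{z\}$ with $z\in Z$ to the family and apply Lemma 2.3(a).

(b)⇒(d): Let $M$ be as in (b). Call a binary string *$n$-good* if it ends in a one and $M$ errs at none of its positions $y\ge n$. Let $F_n$ contain $t$ iff some $n$-good string of length $t+1$ has exactly $n$ ones. These sets are uniformly co-r.e.

Fix $n$. By induction on $j\geq 1$, only finitely many $n$-good strings have exactly $j$ ones. Indeed, such a string has the form $\tau0^r1$, where $\tau$ is empty or $n$-good and has $j-1$ ones. For each $\tau$ only finitely many $r$ are possible, since $M$ learns $\tau0^\infty$. So $F_n$ is finite.

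If $w\in B(S)\setminus Z$ and all errors of $M$ on $w$ lie below $n$, then the position of the $n$-th one of $w$ is in $F_n$.

(d)⇒(b): On a binary string $\sigma$ with $n-1$ ones, wait until $|\sigma|$ is enumerated into the complement of $F_n$, and then predict $0$. This predictor learns $Z$, since each $F_n$ is finite. It errs only when the $n$-th one of its input occurs outside $F_n$, and this happens finitely often on each member of $B(S)$.

(b)⇒(a): Let $M$ be as in (b). The idea is that the record of the errors of $M$ on a member of $B(S)$ belongs to $Z$, where $M$ is obliged to predict. An infinite sequence of operators is built, each of which records the errors of $M$ on the output of the next. In addition, the $p$-th operator tests the program $p$.

Let $\mathrm{Ref}_p(v)(t)=1$ if $t$ is the least number such that some $\varphi_p(y)$ with $y<t$ halts within $t$ steps with a value other than $v(y)$. Let $\mathrm{Ref}_p(v)(t)=0$ otherwise. Thus $\mathrm{Ref}_p(v)$ takes the value $1$ at most once. Define
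$$A_p(v)(t)=\begin{cases}0&\text{if }t\le p;\\ \max\{\mathrm{Ref}_p(v)(t),\ \mathrm{Err}_M(A_{p+1}(v))(t)\}&\text{if }t>p.\end{cases}$$
This is a recursion on $t$. By Fact 2.4, the finite column $(A_p(v)(t))_{p<t}$ is obtained primitive recursively from $v{\restriction}t$ and the earlier columns. So every $A_p$ is a binary primitive recursive operator, and $A_p(v)(t)$ depends only on $v{\restriction}t$.

Fix $f\in B(S)$, and let $K_p$ be the class of binary $v$ with $A_p(v)=A_p(f)$.

*Claim 1. $A_p(f)\in Z$ for every $p$.*

The function $A_{p+1}(f)$ is in $B(S)$. So $M$ errs finitely often on it, and $\mathrm{Err}_M(A_{p+1}(f))\in Z$. Also $\mathrm{Ref}_p(f)\in Z$.

*Claim 2. If $\varphi_p=f$, then $K_p$ isolates $f$.*

Choose $c>p$ such that $A_p(f)$ vanishes from $c$ on. If $v\ne f$ extends $f{\restriction}c$, then $\mathrm{Ref}_p(v)(t)=1$ for some $t>c$. Hence $v\notin K_p$.

*Claim 3. If $K_{p+1}$ isolates $f$, then so does $K_p$.*

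By Claim 1, $M$ learns $z=A_{p+1}(f)$. Choose $c>p$ such that, from $c$ on, $M$ predicts $z$ correctly and $A_p(f)$ vanishes. Let $v\in K_p$ extend $f{\restriction}c$. Then $A_{p+1}(v)$ agrees with $z$ below $c$. If these two functions first differ at some $y\ge c$, then $M$ errs on $A_{p+1}(v)$ at $y$. This gives $A_p(v)(t)=1$ for some $t>y$, contrary to $v\in K_p$. So every member of $K_p$ extending $f{\restriction}c$ lies in $K_{p+1}$, and the claim follows.

Since $f$ is recursive, Claim 2 applies to some $p$. Applying Claim 3 $p$ times shows that $K_0$ isolates $f$.

Now consider the family of all $A_0^{-1}(z)$ with $z\in Z$, which does not depend on $f$. By Claim 1 it covers $f$, and the only member containing $f$ is $K_0$. Its predictor from Lemma 2.3(a) therefore learns every $f\in B(S)$. Fact 2.1 gives (a). ∎

Closure under operators is essential here. The trace $F_n=\{0,\ldots,2n\}$ captures all binary recursive functions which are $1$ on the even numbers, and these do not form a BC-learnable class. It also matters that traces are co-r.e., since the uniformly r.e. finite sets $\{\varphi_p(n):p\le n,\ \varphi_p(n){\downarrow}\}$ would capture every binary recursive function outside $Z$.

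Condition (c) is preserved when families are merged. This yields the union theorem. It also shows that compatibility with $Z$ is all that separates hyperrobustness from learning each image separately but uniformly, in the spirit of [3].

**Corollary 3.3**

(a) *The hyperrobustly BC-learnable classes are closed under finite unions. More generally, if a BC-learner for $[S_i]$ can be computed from $i$, then $\bigcup_iS_i$ is hyperrobustly BC-learnable.*

(b) *$S$ is hyperrobustly BC-learnable iff a BC-learner for $\Theta_i(S)\cup Z$ can be computed from $i$.*

**Proof** In (a), and in the nontrivial direction of (b), let $M_i$ be the given predictors. Each of them learns $Z$; in (a) this uses that $S_i$ is nonempty. So the family of all $E(M_i,c)$ satisfies Theorem 3.2(c). ∎

For classes closed under finite variants, robust and hyperrobust learnability coincide [12, Corollary 2.6]. For such classes, Theorem 3.2 and closure under finite unions thus also hold for robust BC-learning in Fulk's sense.

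## 4 Hyperrobust BC-Learning is not Reliable

Allow predictors to output "?", and count this as an error. A predictor is *reliable* [12, Definition 3.2] if it errs infinitely often on every recursive function which it does not learn. Reliability is the traditional source of union theorems, so one might expect it to underlie Corollary 3.3. This section shows that it does not.

The main tool is a family of trees with exactly one non-isolated branch each. The construction combines nested diagonalization, as used for team hierarchies [15], with the minimal-pair idea of Lachlan and Yates [9, 17]. Properties (3) and (4) are needed only in Section 5.

Let $e$ range over codes of finite lists $\Gamma_1,\ldots,\Gamma_{k(e)}$ of binary primitive recursive operators.

**Lemma 4.1** *There are a family $D_0,D_1,\ldots$, recursive functions $g_e\in D_e$, numbers $d(e)\in\{0,\ldots,k(e)\}$ and a class $R\in\mathrm{Num}$ containing all primitive recursive functions, with the following properties.*

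1. *$g_e$ is the unique limit point of $D_e$, and all other members of $D_e$ are in $Z$. If $d(e)=0$, then $g_e\in Z$ as well.*
2. *For each $\Gamma_i$ in the list $e$, either $\Gamma_i(g_e)\notin Z$, or $\Gamma_i(v)=\Gamma_i(g_e)$ for all but finitely many $v\in D_e$.*
3. *A program for $g_e$ can be computed in the limit from $e$ and $d(e)$.*
4. *If $e\ne e'$ and $\Theta_i(g_e)=\Theta_{i'}(g_{e'})$, then this function is in $R$.*

**Proof** For each $e$ there is a *process*. It keeps a finite set of *candidates* from $Z$, one of which is *current*. It also keeps a stack of active *runs*, whose levels descend from $k(e)$. Initially the only candidate is $0^\infty$, and the only run has level $k(e)$. Two operations are used.

- A run *forks* by choosing a position $y$ larger than the present stage and than all positions and uses considered so far. It adds the candidate which differs from the current one exactly at $y$. The new candidate is a *tooth* of this run. The current candidate is unchanged.
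- To *close* a run $c$ *at* $v$, where $v$ is current or is a tooth of $c$ or of a run below $c$, remove $c$ and all runs below it from the stack. Discard their teeth and the current candidate, except for $v$, which becomes current.

*The runs.* A run $c$ of level $j$, started at stage $s_0$, executes the following program.

> Step 1. If $j=0$, let $I=\emptyset$. Otherwise call a run of level $j-1$, and let $I$ be the set it returns.
>
> Step 2. Repeat forever: fork; then, if $j>0$, call a run of level $j-1$ and wait for it to return.

While in Step 2, the run is *ready* at stage $s$ if $\Gamma_i(v)(t)=1$ for some $i\in\{1,\ldots,k(e)\}\setminus I$, some $t$ with $s_0\le t\le s$, and some $v$ which is current or is a tooth of $c$ or of a run below $c$.

A process *moves* as follows. If some of its active runs is ready, the highest such run is closed at a corresponding $v$ and returns $I\cup\{i\}$. Otherwise the lowest active run executes its next instruction.

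By induction, a run of level $j$ has $|I|=j$ and can only return a set of size $j+1$. In particular, the top run is never ready. Forks change no value considered earlier, so the same induction gives:

> $(*)$ When a run started at $s_0$ returns $J$, then for every $i\in J$ the current candidate $v$ satisfies $\Gamma_i(v)(t)=1$ for some $t\ge s_0$ whose use is below all later fork positions.

The *local* candidates of an active run $c$ are the current candidate and the teeth of the runs strictly below $c$. The two operations guarantee:

> $(**)$ As long as $c$ stays active, each of its later local candidates differs from one of its present local candidates only at fork positions chosen in the meantime.

*The requirements.* Name each run by its process and its place in the order in which that process starts runs. A *requirement* is a tuple $(c,c',i,i')$, where $c$ and $c'$ name runs of different processes. Number the requirements $1,2,\ldots$. Requirement $r$ is *eligible* if both of its runs are active and each has forked at least $r$ times.

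It *needs attention* at stage $s$ if it is eligible, has never acted, and there is an $x$ with $x,h_i(x),h_{i'}(x)<s$ such that exactly one of the sets
$$U=\{\Theta_i(v)(x):v\text{ local for }c\},\qquad U'=\{\Theta_{i'}(v)(x):v\text{ local for }c'\}$$
is a singleton.

Suppose that $U$ is the singleton; the other case is symmetric. Then $c'$ has several local candidates, so there is an active run directly below it. The requirement *acts* by closing that run at a local candidate $v$ of $c'$ with $\Theta_{i'}(v)(x)\notin U$. The run $c'$ then repeats the interrupted call, without forking first.

At each stage, the least requirement needing attention acts. If there is none, the next process moves, in a fixed order which lists each process infinitely often. Only finitely many requirements are eligible between two moves, so each process moves infinitely often. Note that a stage changes only one process.

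Let $D_e$ consist of the binary functions $v$ such that, for every $s$, the string $v{\restriction}s$ is a prefix of a candidate of process $e$ at the beginning of stage $s$. These classes form a family.

*Verification of (1) and (3).* The top run of process $e$ is never removed. Let $c$ be the run of least level which is never removed, and let $d(e)$ be its level. Every run called by $c$ either returns or is closed by a requirement mentioning $c$. The number of such a requirement is at most the number of forks made by $c$ so far. Hence each call is repeated only finitely often and finally returns. So $c$ forks infinitely often.

Let the $n$-th fork of $c$ use position $y_n$ and create the tooth $v_n$, and let $u_n$ be current at that time. By $(**)$, all later local candidates of $c$ agree with $u_n$ up to and including $y_n$. So the $u_n$ converge to a function $g_e$, and $v_n$ first differs from $g_e$ at $y_n$. A program for $g_e$ is obtained effectively from the name of $c$. Since $c$ is the last run of level $d(e)$ that process $e$ starts, (3) follows.

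Every candidate existing after stage $s$ agrees below $s$ with a candidate present at stage $s$. So $D_e$ contains every tooth which is never discarded. These are the $v_n$ and the finitely many teeth of the runs above $c$. Being closed, $D_e$ also contains $g_e$. At late stages, all remaining candidates are local for $c$ and agree with $g_e$ on longer and longer prefixes. So $D_e$ has no further members. If $d(e)=0$, the current candidate never changes after $c$ starts, and $g_e\in Z$. This proves (1).

*Verification of (2).* Let $s_0$ and $I$ belong to $c$, and first let $i\notin I$. Since $c$ is never removed, it is never ready when its process moves. So every $\Gamma_i(v_n)$ vanishes from $s_0$ on. By continuity $\Gamma_i(g_e)$ does too, and $\Gamma_i(v_n)=\Gamma_i(g_e)$ for almost all $n$.

If $I\ne\emptyset$, then infinitely many runs called by $c$ return. Suppose one of them starts at stage $s'\ge s_0$ and returns $J$. By $(*)$ and $(**)$, for each $i\in J$ the function $\Gamma_i(g_e)$ has a one at a position $\ge s'$. The preceding paragraph gives $J\subseteq I$. Both sets have size $d(e)$, so $J=I$. Since $s'$ can be arbitrarily large, $\Gamma_i(g_e)\notin Z$ for all $i\in I$.

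*Verification of (4).* Let $u_{e,s}$ be the current candidate of process $e$ at the beginning of stage $s$. Let $R$ consist of the primitive recursive functions and all finite variants of the functions
$$w_{e,i,i'}(x)=\Theta_i(u_{e,s(x)})(x),\qquad\text{where } s(x)=x+h_i(x)+h_{i'}(x)+1.$$
Then $R\in\mathrm{Num}$.

Suppose that $e\ne e'$ and $w=\Theta_i(g_e)=\Theta_{i'}(g_{e'})$. Let $c$ and $c'$ be the runs defining $g_e$ and $g_{e'}$, and let $r$ be the requirement $(c,c',i,i')$. By $(**)$, an action of $r$ would make the two images different, so $r$ never acts. From some stage $s_1$ on, $r$ is eligible and no smaller requirement acts. Hence $r$ does not need attention from $s_1$ on.

Fix $x\ge s_1$, and follow the sets $U$ and $U'$ for this $x$ from stage $s(x)$ on. They can only shrink, both end up as $\{w(x)\}$, and at most one of them changes in each stage. Unless both are singletons at stage $s(x)$, there is thus a stage $s\ge s(x)$ at which exactly one is a singleton. Then $r$ would need attention. So $U=\{w(x)\}$ already at stage $s(x)$, and $w(x)=w_{e,i,i'}(x)$. Hence $w\in R$. ∎

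**Theorem 4.2** *Some hyperrobustly BC-learnable class of binary functions has no reliable BC-learner.*

**Proof** Let $N_0,N_1,\ldots$ list all predictors. For each $a$, construct strings $\sigma_0\prec\sigma_1\prec\ldots$, starting with the empty string.

Given $\sigma_k$, let $e$ code the list of operators $v\mapsto\Theta_i(\sigma_kv)$ for $i\le k$. Let $H_k=\{\sigma_kv:v\in D_e\}$, and compute a recursive tree $T_k$ for $H_k$ whose nodes are all comparable with $\sigma_k$. Search for the least $t>|\sigma_k|$ such that, on some $\tau\in T_k$ of length $t$, an error of $N_a$ at a position $\ge|\sigma_k|$ is found within $t$ steps. If the search succeeds, let $\sigma_{k+1}$ be the first such $\tau$.

If all $\sigma_k$ are defined, let $f_a$ be their limit. It is recursive, and $N_a$ errs on it infinitely often. Let $S$ consist of these $f_a$.

Suppose that the search after $\sigma_k$ fails. Then $H_k\subseteq E(N_a,|\sigma_k|)$. The recursive function $\sigma_kg_e$ is a limit point of $H_k$. So $N_a$ errs on it only finitely often, but does not learn it by Lemma 2.3(b). Hence $f_a$ exists whenever $N_a$ is reliable. It follows that $S$ is nonempty and has no reliable learner.

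It remains to verify Theorem 3.2(c). Given $a$ and $t$, one can compute the largest $k$ such that $\sigma_k$ is defined and $|\sigma_k|\le t$; call it $k_t$. Let $X_a$ be the class of binary $v$ with $v{\restriction}t\in T_{k_t}$ for all $t$. These classes form a family. If $f_a$ exists, then $X_a=\{f_a\}$. Otherwise $X_a=H_k$, where $\sigma_k$ is the last string defined.

Form a new family by listing $\Theta_i(X_a)$ as soon as the construction for $a$ defines $\sigma_i$. It covers $B(S)$. Each member is a singleton or has the form $\Theta_i(H_k)$ with $i\le k$. In the second case, its only possible limit point is $\Theta_i(\sigma_kg_e)$. If this function is in $Z$, then $\Theta_i(H_k)$ is finite by Lemma 4.1(2). So every member isolates every function in $Z$, and $S$ is hyperrobustly BC-learnable. ∎

## 5 Unions of Team-Learnable Classes

In ordinary learning, the union of classes learnable by $m$ and $n$ learners may need $m+n$ learners [15]. Hyperrobustness always saves one learner, and in general it saves no more.

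**Theorem 5.1** *Let $m,n\ge1$.*

(a) *For both Ex and BC, if $S$ and $S'$ are hyperrobustly learnable by teams of $m$ and $n$ learners, then $S\cup S'$ is hyperrobustly learnable by a team of $m+n-1$ learners.*

(b) *There are classes $S$ and $S'$, hyperrobustly Ex-learnable by teams of $m$ and $n$ learners, such that no team of $m+n-2$ BC-learners learns $S\cup S'$.*

**Proof** *Part (a) for BC.* With a family $\mathcal P$, given by uniformly primitive recursive trees $T_i$, associate a primitive recursive operator $V_{\mathcal P}$ on binary functions. On input $v$, it keeps a counter $i$, initially $0$. In step $t$, it outputs $00$ if $v{\restriction}t\in T_i$. Otherwise it outputs the two bits $1,v(i)$ and increases $i$. This operator has two properties.

- If $\mathcal P$ covers $v$, then $V_{\mathcal P}(v)\in Z$, and the fibre through $v$ is contained in the first member of $\mathcal P$ containing $v$.
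- Otherwise $V_{\mathcal P}(v)\notin Z$, and the fibre through $v$ is $\{v\}$.

Let $M_1,\ldots,M_m$ be a team of predictors for $B(S)$. For $1\le l\le m$, let $\mathcal P^l$ consist of the singletons from $Z$ and all classes $\bigcap_{i\in I}E(M_i,c)$ with $|I|=l$. For $w\in B(S)\setminus Z$, let $q(w)\ge1$ be the number of $M_i$ which err finitely often on $w$. For $w\in Z$, let $q(w)=m$.

The family $\mathcal P^l$ covers $w$ for each $l\le q(w)$. Moreover, *every member of $\mathcal P^{q(w)}$ isolates $w$*. Indeed, if one of its intersections contains $w$, then the set $I$ includes a predictor which learns $w$, and Lemma 2.3(b) applies.

Define $\mathcal Q^1,\ldots,\mathcal Q^n$ in the same way from a team for $B(S')$. Put $V=V_{\mathcal Q^n}$ and $V'=V_{\mathcal P^m}$, and form the families
$$\mathcal G^l=\{P\cap V^{-1}(P'):P,P'\in\mathcal P^l\},\qquad \mathcal H^l=\{Q\cap V'^{-1}(Q'):Q,Q'\in\mathcal Q^l\}.$$
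The new team consists of the predictors from Lemma 2.3(a) for the $m+n-1$ families
$$\mathcal G^1,\ldots,\mathcal G^{m-1},\qquad \mathcal H^1,\ldots,\mathcal H^{n-1},\qquad \mathcal G^m\cup\mathcal H^n.$$

By symmetry it suffices to consider $f\in B(S)$. Let $l=\min\{q(f),q(V(f))\}$. Then $\mathcal G^l$ covers $f$.

Suppose that $l<m$, and consider a member $P\cap V^{-1}(P')$ of $\mathcal G^l$. If $q(f)=l$, then $P$ isolates $f$. Otherwise $q(V(f))=l<m$. Then $V(f)\notin Z$, the fibre through $f$ is $\{f\}$, and $P'$ isolates $V(f)$. So $V^{-1}(P')$ isolates $f$ by Lemma 2.3(c). Thus the predictor for $\mathcal G^l$ learns $f$.

Suppose that $l=m$. Then all members of $\mathcal P^m$, and hence of $\mathcal G^m$, isolate $f$. Since $\mathcal P^m$ covers $f$, the function $V'(f)$ is in $Z$ and the $V'$-fibre through $f$ isolates $f$. Every member of $\mathcal Q^n$ isolates $V'(f)$, so every member of $\mathcal H^n$ isolates $f$ by Lemma 2.3(c). Thus the predictor for $\mathcal G^m\cup\mathcal H^n$ learns $f$.

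*Part (a) for Ex.* Num is closed under union. So it suffices to show that, if $M_1,\ldots,M_m$ is an Ex-team for $B(S)$, then $m-1$ learners can learn all of $B(S)$ outside some class in Num. The proof combines the padding of [12, Theorem 2.7] with the usual amalgamation of programs [4, 13]. The *amalgam* of finitely many programs runs them in parallel and returns the first value found.

Say that $M_i$ *settles on $v$ at* $\sigma\prec v$ if it outputs $M_i(\sigma)$ on all longer prefixes of $v$ and this program never halts with a value contradicting $v$. The binary functions on which all $m$ learners settle at $\sigma$ are the branches of a tree $T_\sigma$, and these trees can be taken uniformly primitive recursive. Let $\psi_\sigma$ be the amalgam of $M_1(\sigma),\ldots,M_m(\sigma)$. If $v\in B(S)$ is a branch of $T_\sigma$, then $\psi_\sigma=v$.

Let $h(0)=0$. Let $h(x+1)$ be the least $t>h(x)$ such that, for every binary $\tau$ of length $h(x)+1$ and every $\sigma\preceq\tau$,
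$$\tau0^{t-|\tau|}\notin T_\sigma\qquad\text{or}\qquad\psi_\sigma(h(x))\text{ halts within }t\text{ steps.}$$
Such a $t$ exists because $\tau0^\infty\in B(S)$. The values of $h$ below any given bound can be listed primitive recursively in that bound. So the operator $\Theta$ which writes $f(x)$ at position $h(x)$, and $0$ elsewhere, is primitive recursive.

Let $f\in B(S)$, and let $l\ge1$ be the number of learners which settle on $\Theta(f)$ at some prefix.

If $l=m$, then $\Theta(f)$ is a branch of some $T_\sigma$. By the choice of $h$, for almost all $x$ the computation $\psi_\sigma(h(x))$ yields $f(x)$ within $h(x+1)$ steps. The functions $f$ for which such a $\sigma$ exists form a class in Num.

Each value $l<m$ is handled by one learner. It finds in the limit the first pair $(\sigma,I)$ with $|I|=l$ such that all $M_i$ with $i\in I$ settle on $\Theta(f)$ at $\sigma$. This is possible because every wrong pair is eventually refuted. The set $I$ includes a successful learner, so the amalgam of these $l$ programs computes $\Theta(f)$. Composing it with $h$ gives a program for $f$.

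*Part (b).* The case $m=n=1$ is trivial, so let $k=m+n-2\ge1$. With the notation of Lemma 4.1, put
$$S=Z\cup\{g_e:1\le d(e)\le m-1\},\qquad S'=Z\cup\{g_e:m\le d(e)\le k\}.$$

A team for $B(S)$ is formed as follows. One member learns $R$ by enumeration. For each $j$ with $1\le j\le m-1$, another member, on input $w$, finds in the limit the first pair $(e,i)$ with $w\in\Theta_i(D_e)$. It approximates a program for $g_e$ by property (3), assuming that $d(e)=j$, and outputs the corresponding program for $\Theta_i(g_e)$.

Let $w\in B(S)\setminus R$. Images of members of $Z$ are primitive recursive and so lie in $R$. Hence $w=\Theta_{i'}(g_{e'})$ for some $i'$ and some $e'$ with $1\le d(e')\le m-1$. In particular, the pair $(e,i)$ exists. For the same reason, property (1) gives $w=\Theta_i(g_e)$. Property (4) now gives $e=e'$, so the member with $j=d(e)$ Ex-learns $w$. The same argument gives a team of size $n$ for $B(S')$.

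Finally, let $N_1,\ldots,N_k$ be any predictors, and let $e$ code the list $\mathrm{Err}_{N_1},\ldots,\mathrm{Err}_{N_k}$. Then $d(e)\le k$, and so $g_e\in S\cup S'$. Suppose that $N_i$ learns $g_e$. Then $\mathrm{Err}_{N_i}(g_e)$ vanishes from some $c$ on. By property (2) and Fact 2.4, all but finitely many members of $D_e$ lie in $E(N_i,c)$. So this class does not isolate $g_e$, contrary to Lemma 2.3(b). Hence none of the $k$ predictors learns $g_e$. ∎

## 6 Conclusion

For classes closed under primitive recursive operators, BC-learning reduces to a task which looks much weaker: predict the binary functions of finite support, and err only finitely often on the other binary members. Traces thus play the role for hyperrobust BC that enumerations of total functions play for hyperrobust Ex. Each trace determines a learner, these learners suffice for all hyperrobustly BC-learnable classes, and any effective sequence of them can be merged. This holds even though the learners cannot always be made reliable.

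The non-union theorem therefore disappears under hyperrobustness for single learners of both types. It returns for teams, since two classes with hyperrobust teams of size two can have a union which needs three learners. Consequently, for a fixed team size greater than one, no condition that is preserved under unions can characterize hyperrobust learning.
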